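\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\mi}{\mathsf{j}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}

\title{Elementary Proofs for Conic State Estimation
with Line Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
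\maketitle

\begin{abstract}
This paper revisits two guarantees of Zhang, Madani and Lavaei for
power system state estimation from voltage magnitudes and active line
flows. The first says that semidefinite programming (SDP) and
second-order cone programming (SOCP) relaxations return the true state
from noiseless data. The second bounds the error of a penalized SDP
under noise. We give short, self-contained proofs of both at full
strength. Exact recovery needs no duality: the data confine the unknown
of each line to a chord of a disk, and the objective selects the true
endpoint. One of the original angle conditions turns out to be
unnecessary. The error bound follows, with the original constant and an
explicit scaling factor, from one comparison of objective values and the
expansion of one square.
\end{abstract}

\begin{IEEEkeywords}
State estimation, power flow equations, conic relaxation, exact
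recovery, error bounds.
\end{IEEEkeywords}

\section*{Nomenclature}
\begin{IEEEdescription}[\IEEEusemathlabelsep
\IEEEsetlabelwidth{$w_l$, $x_l$, $m_l$}]
\item[$\cN$, $\cM$] Indices of the $N$ buses and the $M$ meters.
\item[$\cL'$] Lines whose active flow is metered.
\item[$\bv$, $\bm\eta$] True voltages and measurement noise.
\item[$\bM_0$, $\bM_j$] Matrices of the objective and of meter $j$.
\item[$\bX$] Matrix variable standing for $\bv\bv^*$.
\item[$w_l$, $x_l$, $m_l$] Rotated entries of $\bv\bv^*$, $\bX$ and
$\bM_0$ on line $l$.
\end{IEEEdescription}

\section{Introduction}

The state of a power network is its vector $\bv$ of complex bus
voltages. Conventional meters report quadratic functions of $\bv$, so
reconstructing it is a non-convex task. This task is the power flow (PF)
problem when the readings are exact, and the power system state
estimation (PSSE) problem when they are noisy. Conic relaxations treat
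both by letting a matrix variable in a convex cone stand for $\bv\bv^*$.

\subsection{Relaxations for Power Flow}

The papers \cite{ZT} and \cite{LTZ} explain geometrically why such
relaxations solve optimal power flow on trees. In particular,
\cite{LTZ} fixes the voltage magnitudes and writes the flow region as a
product of planar sets, one per line. The work \cite{MLB} designs linear
objectives for which an SDP solves the PF problem near the flat voltage
profile.

Zhang, Madani and Lavaei \cite{ZML} consider arbitrary networks in which
all voltage magnitudes are metered, together with the active flows on a
connected spanning subgraph. Their Theorem~1 shows that the SDP and SOCP
relaxations are exact under explicit angle conditions. Its proof
constructs Lagrange multipliers, determines the rank of the dual matrix,
and applies duality and complementary slackness, first to the SDP and
then to the SOCP.

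\subsection{Relaxations for State Estimation}

The SDP approach to PSSE goes back to \cite{ZG}. Penalized programs with
error bounds are studied in \cite{MALB} and \cite{MLB}. Theorem~2 of
\cite{ZML} bounds the distance from the solution of such a program to a
multiple of $\bv\bv^*$. Its proof passes to an eigenbasis of the dual
matrix, splits the solution into blocks, and controls the off-diagonal
block by a Schur complement.

The chapter \cite{KWZG} surveys this line of research. Later work treats
sparse gross errors \cite{MML}, and spectral estimators based on paired
active and reactive measurements \cite{GMZ}. We know of no earlier
simplification of the two proofs in \cite{ZML}.

\subsection{Contributions}

We prove Theorems~1 and~2 of \cite{ZML} by arguments that are
independent of each other and use no auxiliary lemma.
\begin{itemize}
\item Exact recovery is read off from the primal constraints, and one
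inequality settles optimality for both relaxations. There are no
multipliers, dual programs or rank computations. Condition (17b) of
\cite{ZML} is not needed.
\item For the error bound, we scale $\bv\bv^*$ to have the same trace as
the solution. This removes the change of basis, the blocks and the Schur
complement.
\end{itemize}
For completeness, we also give short proofs that dual certificates exist
and that the Gaussian tail bound of \cite{ZML} holds.

Several ingredients have precedents. Working line by line at fixed
magnitudes is the viewpoint of \cite{LTZ}, and \cite[Sec.~III-B]{ZML}
notes that each flow equation leaves two candidate angles. What we add
is that the relaxation itself reduces to the segment between these two
candidates. The passage from line entries to the full matrix is a
standard rank-one completion argument; compare \cite{BLTH}. Inequality
\eqref{eq:step1} appears in \cite{ZML} with a longer derivation, and
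\eqref{eq:step2} is the rank-one case of the curvature lemma of
\cite{VCLR}. The certificate in Lemma~\ref{lem:cert} is that of
\cite{ZML}, written as a sum of squares. All of these steps are proved
below.

\subsection{Notations}

Vectors and matrices are printed in bold, $\mi^2=-1$, and $(\cdot)^*$ is
the conjugate transpose, or the conjugate of a scalar. We write
$\mathbb{H}^N$ for the Hermitian matrices of order $N$, $\succeq$ for
the semidefinite order, $\|\cdot\|_F$ for the Frobenius norm, and
$\be_k$ for the $k$-th coordinate vector. The argument of $z\neq0$ is
$\measuredangle z$, understood modulo $360^\circ$.

\section{Preliminaries}

\subsection{Network and Measurement Model}

Let $\cN=\{1,\dots,N\}$ with $N\ge2$, and let $\cG'=(\cN,\cL')$ be a
connected spanning subgraph of the network. It may contain cycles. Each
line $l=(s,t)\in\cL'$ has an admittance $y_{st}\ne0$ and is oriented
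away from its metered end $s$. The active power entering it there is
$\bv^*\bY_l\bv$, where
\begin{equation}\label{eq:Y}
\bY_l=g_l\be_s\be_s^\top
-\tfrac12y_{st}\be_s\be_t^\top-\tfrac12y_{st}^*\be_t\be_s^\top .
\end{equation}
For a series admittance $g_l=\re y_{st}$, but any real $g_l$ is allowed.
The data are
\begin{equation}\label{eq:data}
z_j=\bv^*\bM_j\bv+\eta_j,\qquad j\in\cM=\{1,\dots,M\}.
\end{equation}
The matrices $\bM_j\in\mathbb{H}^N$ include $\be_k\be_k^\top$ for every
$k\in\cN$ and $\bY_l$ for every $l\in\cL'$. Any others are called
additional measurements. We take $\cG'$ to be simple: among metered
parallel lines, one is placed in $\cL'$ and the rest count as additional.

\subsection{The Two Relaxations}

Fix $\bM_0\in\mathbb{H}^N$. For noiseless data, consider
\begin{subequations}\label{eq:P}
\begin{align}
\min_{\bX\in\mathbb{H}^N}\quad&\Tr(\bM_0\bX)\\
\text{s.t.}\quad&X_{kk}=|v_k|^2,&&k\in\cN,\label{eq:mag}\\
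&\Tr(\bY_l\bX)=\bv^*\bY_l\bv,&&l\in\cL'.\label{eq:flow}
\end{align}
\end{subequations}
The \emph{SDP relaxation} is \eqref{eq:P} with the constraint
$\bX\succeq\mathbf0$. The \emph{SOCP relaxation} only requires the
$2\times2$ principal submatrix of each line in $\cL'$ to be positive
semidefinite. Given \eqref{eq:mag}, this means
\begin{equation}\label{eq:disk}
|X_{st}|\le|v_s||v_t|,\qquad(s,t)\in\cL'.
\end{equation}
The next two definitions are those of \cite{ZML}.

\begin{definition}[Recovery]
The SDP relaxation recovers $\bv$ if $\bv\bv^*$ is its only minimizer.
The SOCP relaxation recovers $\bv$ if each of its minimizers agrees with
$\bv\bv^*$ on the diagonal and on $\cL'$.
\end{definition}

\begin{definition}[Certificate]
A vector $\bm\mu\in\mathbb{R}^M$ is a dual certificate for $\bv$ if
\[
\bH(\bm\mu):=\bM_0+\sum_{j\in\cM}\mu_j\bM_j
\]
is positive semidefinite and its null space is spanned by $\bv$.
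\end{definition}

Certificates enter only in Section~\ref{sec:noise}, where the error
bound is stated in terms of them.

\section{Exact Recovery from Noiseless Data}

\begin{assumption}\label{as:angle}
All $v_k$ are nonzero. The nonzero off-diagonal entries of $\bM_0$
correspond exactly to the lines of $\cL'$, and each $(s,t)\in\cL'$
satisfies
\begin{subequations}\label{eq:angles}
\begin{gather}
-180^\circ<\measuredangle M_{0;st}-\measuredangle y_{st}<0,\\
0<\measuredangle v_s-\measuredangle v_t-\measuredangle y_{st}<180^\circ .
\end{gather}
\end{subequations}
\end{assumption}

This is Assumption~1 of \cite{ZML} without its condition (17b), which
forbids $\measuredangle v_s-\measuredangle v_t-\measuredangle M_{0;st}$
to equal $0$ or $180^\circ$. Nonzero voltages are implicit there, since
their angles must exist.

It is convenient to measure the angles on a line $l=(s,t)$ from its
admittance. With $\omega_l:=y_{st}^*/|y_{st}|$, put
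\begin{equation}\label{eq:rot}
w_l:=\omega_lv_sv_t^*,\quad
x_l:=\omega_lX_{st},\quad
m_l:=\omega_lM_{0;st}.
\end{equation}
Then \eqref{eq:angles} reads
\begin{equation}\label{eq:signs}
\im m_l<0<\im w_l,
\end{equation}
and the flows and the objective become
\begin{align}
\Tr(\bY_l\bX)&=g_lX_{ss}-|y_{st}|\re x_l,\label{eq:flowrot}\\
\Tr(\bM_0\bX)&=\sum_{k\in\cN}M_{0;kk}X_{kk}
+2\sum_{l\in\cL'}\re(m_l^*x_l).\label{eq:objrot}
\end{align}
Thus \eqref{eq:disk} places $x_l$ in a disk, and the measured flow
restricts it to a vertical chord. By \eqref{eq:signs}, the true value
$w_l$ is the top of this chord and the objective decreases upwards.

\begin{theorem}\label{thm:exact}
If Assumption~\ref{as:angle} holds, then $\bv\bv^*$ is optimal for both
relaxations, and both recover $\bv$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

\begin{corollary}
Theorem~\ref{thm:exact} remains true when any further constraints
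satisfied by $\bv\bv^*$ are imposed, such as additional noiseless
measurements.
\end{corollary}
\begin{proof}
The feasible set shrinks and retains the minimizer $\bv\bv^*$, so no new
minimizer can appear.
\end{proof}

\begin{remark}
Take two buses with $y_{12}=-\mi$, $M_{0;12}=-1$ and
$\bv=(\mathrm{e}^{\mi\theta},1)^\top$, where $|\theta|<90^\circ$. Either
relaxation maximizes $\re X_{12}$ subject to $\im X_{12}=\sin\theta$ and
$|X_{12}|\le1$, and so returns $X_{12}=\mathrm{e}^{\mi\theta}$. The flat
profile $\theta=0$ violates condition (17b) of \cite{ZML} but is covered
by Theorem~\ref{thm:exact}.
\end{remark}

\section{State Estimation from Noisy Data}\label{sec:noise}

Given weights $\sigma_j>0$ and a coefficient $\rho>0$, let
$f(\bm\nu):=\sum_{j\in\cM}|\nu_j|/\sigma_j$. The penalized SDP of
\cite{ZML} is
\begin{equation}\label{eq:pen}
\begin{aligned}
\min_{\bX\succeq\mathbf0,\ \bm\nu\in\mathbb{R}^M}\quad
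&\Tr(\bM_0\bX)+\rho f(\bm\nu)\\
\text{s.t.}\quad&\Tr(\bM_j\bX)+\nu_j=z_j,\quad j\in\cM.
\end{aligned}
\end{equation}
Additional measurements are allowed throughout this section.

\subsection{Deterministic Error Bound}

The bound below holds for every dual certificate. The following lemma
serves only to show that there is at least one.

\begin{lemma}\label{lem:cert}
Assumption~\ref{as:angle} implies that $\bv$ has a dual certificate.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cert}.
\end{proof}

\begin{theorem}\label{thm:error}
Let $\bm\mu$ be any dual certificate for $\bv\ne\mathbf0$, let
$\lambda>0$ be the second smallest eigenvalue of $\bH(\bm\mu)$, and let
$\rho\ge\max_j|\sigma_j\mu_j|$. Every minimizer
$(\bX^{\opt},\bm\nu^{\opt})$ of \eqref{eq:pen} satisfies
\begin{equation}\label{eq:bound}
\|\bX^{\opt}-\beta\bv\bv^*\|_F^2
\le\frac{4\rho f(\bm\eta)}{\lambda}\Tr(\bX^{\opt})
\end{equation}
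with $\beta:=\Tr(\bX^{\opt})/\|\bv\|_2^2$. In particular, if
$\bX^{\opt}\ne\mathbf0$, then $\beta>0$ and
\begin{equation}\label{eq:zeta}
\zeta:=\frac{\|\bX^{\opt}-\beta\bv\bv^*\|_F}{\sqrt{N\Tr(\bX^{\opt})}}
\le2\sqrt{\frac{\rho f(\bm\eta)}{N\lambda}}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:error}.
\end{proof}

Theorem~2 of \cite{ZML} asserts \eqref{eq:zeta} for some $\beta>0$. It
also needs $\bX^{\opt}\neq\mathbf0$, since $\zeta$ is otherwise
undefined. The factor chosen in that paper minimizes the numerator of
$\zeta$, so \eqref{eq:zeta} implies the bound for that choice as well.

\subsection{Gaussian Noise}

Set $\zeta:=0$ when $\bX^{\opt}=\mathbf0$, and let $\kappa:=M/N$. The
next statement is Corollary~3 of \cite{ZML}.

\begin{corollary}\label{cor:tail}
Fix $\bm\mu$ and $\rho$ as in Theorem~\ref{thm:error}, and let the
$\eta_j$ be independent centered Gaussian variables with variances
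$\sigma_j^2$. For all $\delta>0$,
\[
\mathbb{P}(\zeta>\delta)\le\mathrm{e}^{-\gamma M},\qquad
\gamma:=\frac{\delta^4\lambda^2}{32\kappa^2\rho^2}-\ln2 .
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:tail}.
\end{proof}

\section{Conclusions}

With all voltage magnitudes known, each metered active flow leaves one
real degree of freedom in its entry of the relaxed matrix. The angle
conditions say that the true value is an endpoint of the resulting
interval and that the objective prefers this endpoint. This accounts for
the exactness of both relaxations. Under noise, comparison with the true
state and a trace-matched scaling give the error bound of \cite{ZML}
with no loss in the constant.

\appendix

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Let $\bX$ be feasible for either relaxation, so that \eqref{eq:mag},
\eqref{eq:flow} and \eqref{eq:disk} hold. In view of \eqref{eq:flowrot},
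every $l\in\cL'$ satisfies
\[
\re x_l=\re w_l,\qquad|x_l|\le|w_l|.
\]
Hence $\im x_l\le|\im w_l|=\im w_l$. In \eqref{eq:objrot}, the diagonal
entries and the real parts $\re x_l$ are the same for $\bX$ and
$\bv\bv^*$. Therefore
\[
\Tr\big(\bM_0(\bX-\bv\bv^*)\big)
=2\sum_{l\in\cL'}\underbrace{\im m_l}_{<0}\,
\underbrace{(\im x_l-\im w_l)}_{\le0}\ge0,
\]
with equality exactly when $x_l=w_l$ for all $l$. Since $\bv\bv^*$ is
feasible for both relaxations, it is optimal for both, and every
minimizer agrees with it on the diagonal and on $\cL'$. This settles the
SOCP.

A minimizer of the SDP also factors as $\bX=\mathbf R\mathbf R^*$. Let
$\bu_k$ be the $k$-th row of $\mathbf R$ divided by $v_k$. Then
\[
\bu_i\bu_k^*=\frac{X_{ik}}{v_iv_k^*},
\]
which equals $1$ if $i=k$ or $(i,k)\in\cL'$. So
$\|\bu_s-\bu_t\|_2^2=1+1-2=0$ for every $(s,t)\in\cL'$. As $\cG'$ is
connected, all $\bu_k$ are the same unit vector, and hence
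$\bX=\bv\bv^*$. \qed

\subsection{Proof of Lemma~\ref{lem:cert}}\label{app:cert}

By \eqref{eq:signs}, the number $b_l:=-\im m_l/\im w_l$ is positive, and
$a_l:=m_l+b_lw_l$ is real. Define $\mathbf Q\succeq\mathbf0$ by
\[
\bm\xi^*\mathbf Q\bm\xi
=\sum_{l=(s,t)\in\cL'}b_l\,|v_t\xi_s-v_s\xi_t|^2,
\qquad\bm\xi\in\mathbb{C}^N .
\]
This form vanishes exactly when $\xi_s/v_s=\xi_t/v_t$ on every line of
$\cL'$. By connectivity, $\bv$ spans the null space of $\mathbf Q$. For
$l=(s,t)\in\cL'$, dividing $-b_lw_l=m_l-a_l$ by $\omega_l$ gives
\[
Q_{st}=-b_lv_sv_t^*=M_{0;st}-a_l\frac{y_{st}}{|y_{st}|}.
\]
So, by \eqref{eq:Y}, the Hermitian matrices $\mathbf Q$ and
$\bM_0+\sum_l(2a_l/|y_{st}|)\bY_l$ agree off the diagonal. Their
difference is a real combination of the measurement matrices
$\be_k\be_k^\top$. Thus $\mathbf Q=\bH(\bm\mu)$ for some
$\bm\mu\in\mathbb{R}^M$. \qed

\subsection{Proof of Theorem~\ref{thm:error}}\label{app:error}

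Write $(\bX,\bm\nu)$ for the minimizer and $\bH$ for $\bH(\bm\mu)$. The
pair $(\bv\bv^*,\bm\eta)$ is feasible for \eqref{eq:pen}, and the choice
of $\rho$ gives $|\bm\mu^\top\mathbf r|\le\rho f(\mathbf r)$ for all
$\mathbf r\in\mathbb{R}^M$. Using $\bH\bv=\mathbf0$ and the constraints,
and then optimality, we get
\begin{align}
\Tr(\bH\bX)
&=\Tr\big(\bM_0(\bX-\bv\bv^*)\big)+\bm\mu^\top(\bm\eta-\bm\nu)\notag\\
&\le\rho\big(f(\bm\eta)-f(\bm\nu)\big)
+\rho\big(f(\bm\eta)+f(\bm\nu)\big)\notag\\
&=2\rho f(\bm\eta).\label{eq:step1}
\end{align}
Put $\tau:=\Tr(\bX)$ and $\bP:=\bv\bv^*/\|\bv\|_2^2$, so that
$\beta\bv\bv^*=\tau\bP$. We have $\|\bX\|_F\le\tau$ because
$\bX\succeq\mathbf0$, and $\bH\succeq\lambda(\mathbf I-\bP)$ by the
definition of $\lambda$. Hence
\begin{align}
\|\bX-\tau\bP\|_F^2
&=\|\bX\|_F^2+\tau^2-2\tau\Tr(\bP\bX)\notag\\
&\le2\tau\Tr\big((\mathbf I-\bP)\bX\big)
\le\frac{2\tau}{\lambda}\Tr(\bH\bX).\label{eq:step2}
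\end{align}
Inserting \eqref{eq:step1} yields \eqref{eq:bound}. If
$\bX\ne\mathbf0$, then $\tau>0$, and dividing by $N\tau$ and taking
square roots yields \eqref{eq:zeta}. \qed

\subsection{Proof of Corollary~\ref{cor:tail}}\label{app:tail}

By \eqref{eq:zeta}, the event $\zeta>\delta$ forces
$f(\bm\eta)>a:=\delta^2N\lambda/(4\rho)$. Now $f(\bm\eta)$ is the
largest of the $2^M$ sums $\sum_j\pm\eta_j/\sigma_j$. Each is a centered
Gaussian variable of variance $M$, and so exceeds $a$ with probability
at most $\mathrm{e}^{-a^2/(2M)}$. The union bound gives
$\mathbb{P}(\zeta>\delta)\le2^M\mathrm{e}^{-a^2/(2M)}
=\mathrm{e}^{-\gamma M}$. \qed

\end{document}
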